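# A SHORT PROOF OF THE GENERAL EQUIVALENCE THEOREM FOR CONSTRAINED OPTIMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Molchanov and Zuyev extended the Kiefer-Wolfowitz theorem to design measures subject to finitely many, possibly nonlinear, equality and inequality constraints. We give a short proof of their optimality condition. It assumes Robinson's regularity condition, differentiability of the criterion and the constraints at the optimal measure with derivatives in integral form, and continuity of the constraints near that measure. The only result quoted is Brouwer's fixed point theorem for a ball. One explicit formula replaces the tangent cones, the inversion of the linearised constraints and the separation theorems of earlier proofs. We also show that the optimality condition in this generality implies Brouwer's theorem, while for continuously differentiable constraints no fixed point theorem is needed. The condition is sufficient when the criterion and the feasible set are convex. An example shows that convexity of the criterion alone is not enough.

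## 1. Introduction

Consider a linear regression on a design space $X$, a locally compact separable metric space, with a row of regression functions $f(x)=(f_1(x),\dots,f_k(x))$. A design is a finite non-negative measure $\mu$ on $X$ that prescribes how the observations are allocated. Its quality is assessed by a criterion $\Psi(\mu)=\Psi_0(M(\mu))$, where

$$M(\mu)=\int f(x)^\top f(x)\,\mu(\mathrm dx) \tag{1.1}$$

is the information matrix. For $\Psi_0=-\log\det$, Kiefer and Wolfowitz [10] characterised the optimal probability measures by a pointwise inequality on $X$.

The main result of Molchanov and Zuyev [15] (Ths. 3.1 and 3.2) extends this inequality to differentiable criteria and to finitely many differentiable constraints. At a regular optimal design $\mu$, the gradient function of $\Psi$ dominates a linear combination of the gradient functions of the constraints, and the two coincide $\mu$-almost everywhere. They deduce this from [13] (Th. 4.1). Their approach combines an abstract multiplier theorem [14], a formula for tangent cones that comes from metric regularity [5], and a description of tangent cones in the space of measures [13].

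Simpler arguments exist under additional assumptions. Convex design problems can be treated through saddle points, see [19] for a recent account. For continuously differentiable problems in Euclidean space there are elementary penalty proofs of the multiplier rule [2, 11]. The theorem of [15], however, assumes no convexity and requires differentiability at one measure only.

Multiplier rules under such weak assumptions go back to Halkin [7], who obtains an implicit function theorem from Brouwer's theorem, see also Blot [1]. The most direct proof known to us, and the closest to the present one, is due to Michel [12] and was extended to normed spaces by Yilmaz [20]. It removes the inactive constraints, solves the linearised system for two right-hand sides per equality, and constructs a self-map of the polytope spanned by the solutions. A fixed point of this map shows that the origin is a boundary point of a certain convex set, and the supporting hyperplane theorem then provides the multipliers. The rules in [1, 20] concern open domains. Set constraints, such as positivity of a measure, are classically handled by a similar combination of a fixed point theorem and separation, see [8, 16].

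The proof below needs neither a solution of the linearised system nor a separation theorem, and it treats all constraints alike. Suppose that each candidate $\lambda$ for the vector of multipliers is refuted by some variation of $\mu$. By compactness, finitely many variations refute all candidates. Mix these variations with weights equal to the amounts by which they refute $\lambda$. The first-order effect of the mixture, paired with $\lambda$, is then a positive sum of squares. This sign condition alone yields a feasible design better than $\mu$.

The ingredients are classical. Weights given by positive parts were used in game theory by Brown and von Neumann [4], along with the resulting sum of squares, and by Nash [17]. The passage from a sign condition on a sphere to a zero of a vector field is the acute angle argument, see [6] (Sect. 9.1). The statements of Lemma 2.1 and Theorem 2.1 below are also known in substance, *cf.* [8, 16]. Our contribution is their proof by means of formula (2.3), which we have not found in the literature on multiplier rules.

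Section 2 establishes the existence of multipliers. Section 3 derives the equivalence theorem and shows that the sufficiency clause of [15] (Th. 3.2) needs an assumption on the constraints. Section 4 explains when Brouwer's theorem can be avoided.

## 2. Multipliers on convex families of measures

Write $\widetilde{\mathbb M}$ for the space of finite signed Borel measures on $X$ with the total variation norm $\|\cdot\|$, and $\mathbb M$ for the cone of its non-negative elements. The Euclidean norm is denoted by $|\cdot|$, and $a^+=\max(a,0)$.

Given convex sets $\mathbb A\subset\mathbb M$ and $C\subset\mathbb R^l$ and a function $H=(H_1,\dots,H_l)$, we study the problem

$$\Psi(\nu)\to\inf,\qquad \nu\in\mathbb A,\quad H(\nu)\in C. \tag{2.1}$$

A measure satisfying both restrictions is called *feasible*. The functions $\Psi$ and $H$ have to be finite only near the measure $\mu$ under consideration. Their Fréchet derivatives at $\mu$ in a direction $\eta$ are written $D\Psi(\mu)[\eta]$ and $DH(\mu)[\eta]$. The next definition spells out Robinson's condition [18] in the form used in [15].

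**Definition 2.1.** A feasible measure $\mu$ is *regular* if for every $v\in\mathbb R^l$ and all sufficiently small $t>0$

$$tv\in H(\mu)-C+DH(\mu)[\mathbb A-\mu]. \tag{2.2}$$

We use Brouwer's theorem [3] in the following form: *a continuous map of a closed Euclidean ball into itself has a fixed point.*

**Lemma 2.1.** *Let $Z$ be a convex subset of a normed space with $0\in Z$. Let $G$ be a continuous map from a neighbourhood of $0$ in $Z$ to $\mathbb R^n$ such that $G(0)=0$ and $G(z)=Lz+o(\|z\|)$, where $L$ is linear. Then at least one of the following holds:*

(a) *there is a non-zero $\lambda\in\mathbb R^n$ such that $\lambda\cdot Lz\le0$ for all $z\in Z$;*

(b) *for all sufficiently small $y\in\mathbb R^n$ the equation $G(z)=y$ has a solution $z\in Z$ with $\|z\|=O(|y|)$.*

*Proof.* Suppose that (a) fails. Then the open sets $\{\lambda:\lambda\cdot Lz>0\}$, $z\in Z$, cover the unit sphere. Choose $z_1,\dots,z_N\in Z$ that give a finite subcover and put

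$$\zeta(\lambda)=\sum_{i=1}^N(\lambda\cdot Lz_i)^+\,z_i,\qquad\lambda\in\mathbb R^n. \tag{2.3}$$

This map is continuous and $\|\zeta(\lambda)\|=O(|\lambda|)$. For small $\lambda$ the coefficients sum to at most one, so that $\zeta(\lambda)\in Z$. Furthermore,

$$\lambda\cdot L\zeta(\lambda)=\sum_{i=1}^N\big((\lambda\cdot Lz_i)^+\big)^2\ge3\gamma|\lambda|^2,$$

where $3\gamma>0$ is the minimum of the sum over the unit sphere. Since $G(\zeta(\lambda))=L\zeta(\lambda)+o(|\lambda|)$, there is a ball $|\lambda|\le r_0$ on which $g(\lambda)=G(\zeta(\lambda))$ is defined, continuous and satisfies $\lambda\cdot g(\lambda)\ge2\gamma|\lambda|^2$.

Let $|y|=\gamma r$ with $0<r\le r_0$. If $g$ omitted the value $y$ on the ball $|\lambda|\le r$, then the map

$$\lambda\mapsto r\,\frac{y-g(\lambda)}{|y-g(\lambda)|}$$

would have a fixed point $\lambda$ in this ball. At that point $|\lambda|=r$ and

$$0<\lambda\cdot(y-g(\lambda))\le\gamma r^2-2\gamma r^2<0,$$

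which is impossible. Hence $G(\zeta(\lambda))=y$ for some $\lambda$ with $|\lambda|\le|y|/\gamma$, and (b) follows. □

**Theorem 2.1.** *Let $\mu$ be a regular local minimum in Problem (2.1). Suppose that $\Psi$ and $H$ are Fréchet differentiable at $\mu$ and that $H$ is continuous on a neighbourhood of $\mu$ in $\mathbb A$. Then there is $u\in\mathbb R^l$ such that*

$$D\Psi(\mu)[\nu-\mu]\ge u\cdot DH(\mu)[\nu-\mu]\quad\text{for all }\nu\in\mathbb A, \tag{2.4}$$

$$u\cdot(c-H(\mu))\ge0\quad\text{for all }c\in C. \tag{2.5}$$

*Proof.* Apply Lemma 2.1 to $Z=(\mathbb A-\mu)\times(C-H(\mu))\times[0,\infty)$ and

$$G(\eta,b,s)=\big(D\Psi(\mu)[\eta]+s,\;H(\mu+\eta)-H(\mu)-b\big)\in\mathbb R\times\mathbb R^l.$$

Alternative (b) with $y=(-\varepsilon,0)$ would give feasible measures $\mu+\eta$ with $\|\eta\|=O(\varepsilon)$ and $D\Psi(\mu)[\eta]\le-\varepsilon$. Then $\Psi(\mu+\eta)\le\Psi(\mu)-\varepsilon+o(\varepsilon)$ as $\varepsilon\downarrow0$, contrary to the local minimality of $\mu$. Thus (a) holds for some $\lambda=(-u_0,u)\ne0$, that is,

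$$u\cdot\big(DH(\mu)[\eta]-b\big)\le u_0\big(D\Psi(\mu)[\eta]+s\big)\quad\text{for all }(\eta,b,s)\in Z. \tag{2.6}$$

The choice $(0,0,1)$ shows that $u_0\ge0$. By (2.2), one can choose $\eta$ and $b$ so that $DH(\mu)[\eta]-b=tu$ with $t>0$. Hence $u_0=0$ would imply $t|u|^2\le0$ and so $\lambda=0$. We may therefore rescale $\lambda$ to have $u_0=1$. Now (2.6) at $(\nu-\mu,0,0)$ is (2.4), and at $(0,c-H(\mu),0)$ it is (2.5). □

## 3. Equivalence theorem and examples

Take $\mathbb A=\mathbb M$ and $C=\{0\}^m\times(-\infty,0]^{l-m}$, so that the constraints read

$$\begin{cases}H_i(\nu)=0, & i=1,\dots,m,\\ H_j(\nu)\le0, & j=m+1,\dots,l.\end{cases} \tag{3.1}$$

A prescribed total mass is counted as one of the equalities. As in [15], the derivatives at $\mu$ are assumed to have the integral form

$$D\Psi(\mu)[\eta]=\int d_\Psi(x,\mu)\,\eta(\mathrm dx),\qquad DH(\mu)[\eta]=\int h(x,\mu)\,\eta(\mathrm dx),\qquad\eta\in\widetilde{\mathbb M}, \tag{3.2}$$

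with measurable $d_\Psi$ and $h=(h_1,\dots,h_l)$. The following statement is [15] (Th. 3.1), except that continuity is required only of $H$ and only near $\mu$.

**Theorem 3.1.** *Suppose that $\Psi$ has a regular local minimum at $\mu$ among the measures in $\mathbb M$ that satisfy (3.1). Let $\Psi$ and $H$ have Fréchet derivatives (3.2) at $\mu$, and let $H$ be continuous on a neighbourhood of $\mu$ in $\mathbb M$. Then there is $u\in\mathbb R^l$ with*

$$u_j\le0\quad\text{and}\quad u_jH_j(\mu)=0,\qquad j=m+1,\dots,l, \tag{3.3}$$

*such that*

$$\begin{cases}d_\Psi(x,\mu)=u\cdot h(x,\mu) & \mu\text{-almost everywhere},\\ d_\Psi(x,\mu)\ge u\cdot h(x,\mu) & \text{for all }x\in X.\end{cases} \tag{3.4}$$

*Proof.* Take $u$ from Theorem 2.1 and put $q(x)=d_\Psi(x,\mu)-u\cdot h(x,\mu)$. With $\nu=\mu+\delta_x$, where $\delta_x$ is the unit mass at $x$, inequality (2.4) gives $q(x)\ge0$. With $\nu=0$ it gives $\int q\,\mathrm d\mu\le0$. Together these imply (3.4).

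Let $j>m$ and let $e_j$ be the $j$th basis vector. Inequality (2.5) with $c=H(\mu)-e_j$ gives $u_j\le0$. If $H_j(\mu)<0$, then $c=H(\mu)+te_j$ also lies in $C$ for small $t>0$, whence $u_j=0$. □

We now pass to criteria that depend on the information matrix, which is the setting of [15] (Th. 3.2).

**Theorem 3.2.** *Let $\mu\in\mathbb M$ satisfy (3.1), and let $\Psi(\nu)=\Psi_0(M(\nu))$, where $\Psi_0$ is differentiable at $M(\mu)$ with the matrix of partial derivatives $D\Psi_0(M(\mu))$. Let $\Psi$ and $H$ have Fréchet derivatives (3.2) at $\mu$, and let $H$ be continuous on a neighbourhood of $\mu$ in $\mathbb M$. Then*

$$d_\Psi(x,\mu)=f(x)\,D\Psi_0(M(\mu))\,f(x)^\top, \tag{3.5}$$

*and the following statements hold.*

(i) *If $\mu$ is regular and minimises $\Psi$ over the feasible measures, then (3.3) and (3.4) hold for some $u\in\mathbb R^l$.*

(ii) *Suppose that $\Psi$ and the set of feasible measures are convex. If (3.3) and (3.4) hold for some $u\in\mathbb R^l$, then $\mu$ minimises $\Psi$ over the feasible measures.*

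*Proof.* By (3.2), $d_\Psi(x,\mu)$ is the right derivative at $t=0$ of

$$\Psi(\mu+t\delta_x)=\Psi_0\big(M(\mu)+tf(x)^\top f(x)\big),$$

which yields (3.5). Statement (i) is a case of Theorem 3.1.

To prove (ii), fix a feasible $\nu$. By (3.3), the function $u\cdot H$ vanishes at $\mu$ and is non-negative on the feasible set, which contains the segment from $\mu$ to $\nu$. Hence $u\cdot DH(\mu)[\nu-\mu]\ge0$. Convexity of $\Psi$ and (3.4) now give

$$\Psi(\nu)-\Psi(\mu)\ge D\Psi(\mu)[\nu-\mu]\ge u\cdot DH(\mu)[\nu-\mu]\ge0.\qquad\square$$

This completes the proof of the equivalence theorem. The feasible set is convex, in particular, when the equality constraints are affine and the inequality constraints are convex. In [15] sufficiency is asserted for convex $\Psi$ with no such proviso. Read literally, that assertion is false, as the first example shows.

**Example 3.1.** *(D-criterion with a non-convex feasible set)* Let $X=\{1,2,3\}$, let $f_i$ be the indicator of the point $i$, and write $p_i=\nu(\{i\})$. The criterion $\Psi(\nu)=-\log\det M(\nu)=-\log(p_1p_2p_3)$ is convex. Impose the constraints

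$$p_1+p_2+p_3-1=0,\qquad p_1^2+p_2^2+p_3^2-\tfrac38=0.$$

Then $d_\Psi(i,\nu)=-1/p_i$ and $h(i,\nu)=(1,2p_i)$. The measure $\mu=(\frac16,\frac5{12},\frac5{12})$ is feasible. It is regular, since it is an interior point of $\mathbb M$ and $DH(\mu)$ is surjective. Condition (3.4) holds, with equality at all three points, for $u=(-\frac{42}5,\frac{36}5)$. However, $\det M(\mu)=\frac{25}{864}$, while the feasible design $(\frac12,\frac14,\frac14)$ has determinant $\frac{27}{864}$. Thus $\mu$ is not optimal.

**Example 3.2.** *(Bounded densities)* For other convex families $\mathbb A$ only the test measures in (2.4) change. Let $\mathbb A$ consist of the measures in $\mathbb M$ that have a density bounded by $K>0$ with respect to a $\sigma$-finite measure $\rho$. Suppose that $\mu$, with density $\phi$, satisfies (3.2) and the assumptions of Theorem 2.1, and define $q$ as above.

First take $\nu$ to be the restriction of $\mu$ to $\{q\le0\}$. Then (2.4) gives $\int_{\{q>0\}}q\phi\,\mathrm d\rho\le0$. Next obtain $\nu$ by raising $\phi$ to $K$ on a Borel set $B\subset\{q<0\}$ with $\rho(B)<\infty$. This gives $\int_Bq\,(K-\phi)\,\mathrm d\rho\ge0$. Hence, $\rho$-almost everywhere,

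$$q\le0\ \text{ on }\{\phi>0\},\qquad q\ge0\ \text{ on }\{\phi<K\},$$

which is the condition of [15] (Th. 3.3(ii)).

## 4. Role of the fixed point theorem

The preceding proofs do not depend on this section. It shows that the use of Brouwer's theorem is forced by the weak smoothness assumptions, and by nothing else.

**Proposition 4.1.** *Theorem 3.2(i), even for finite design spaces and linear criteria, implies Brouwer's theorem.*

*Proof.* Suppose that a continuous map $T$ of the closed unit ball of $\mathbb R^n$ into itself has no fixed point. Extend it by $T(y)=T(y/|y|)$ for $|y|>1$. The extension is continuous, satisfies $|T|\le1$ and still has no fixed point.

Let $\mu$ be the uniform probability measure on $X=\{0,1,\dots,n+1\}$. For a measure $\nu$ put $t=(\nu-\mu)(\{0\})$ and $y_i=(\nu-\mu)(\{i\})$, $i=1,\dots,n$. Impose the $n+1$ equality constraints

$$H(\nu)=\big(y-t^2T(y/t^2),\ \nu(X)-1\big)=0,$$

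where the term containing $T$ is set to zero for $t=0$. The norm of this term is at most $t^2$. Therefore $H$ is continuous everywhere and differentiable at $\mu$, with $h(i,\mu)=(e_i,1)$ for $1\le i\le n$ and

$$h(0,\mu)=h(n+1,\mu)=(0,\dots,0,1).$$

Since $DH(\mu)$ is surjective and $\mu$ is an interior point of $\mathbb M$, the measure $\mu$ is regular.

A feasible $\nu$ with $t\ne0$ would produce the fixed point $y/t^2$ of $T$, while $t=0$ forces $\nu=\mu$. So $\mu$ is the only feasible measure and is optimal for every criterion. Take $k=1$, let $f$ be the indicator of the point $0$, and put $\Psi(\nu)=-M(\nu)$. Then $d_\Psi(0,\mu)=-1$ and $d_\Psi(n+1,\mu)=0$, whereas (3.4) requires both numbers to equal $u_{n+1}$. This is a contradiction. □

**Remark 4.1.** *(Continuously differentiable constraints)* If $H$ is continuously differentiable near $\mu$, the fixed point step can be replaced by a minimisation of the kind familiar from the theory of metric regularity, *cf.* [9].

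Let $G$ be the map from the proof of Theorem 2.1. Suppose that (a) fails and choose $z_1,\dots,z_N$ as in Lemma 2.1. Put

$$\Gamma(t)=G\Big(\sum_it_iz_i\Big),\qquad 3\kappa=\min_{|\lambda|=1}\max_i\,\lambda\cdot Lz_i>0.$$

For small $r>0$, the map $\Gamma$ is continuous on the simplex $S=\{t:t_i\ge0,\ \sum t_i\le r\}$, and its partial derivatives satisfy $|\partial_i\Gamma-Lz_i|\le\kappa$ there. Given $|y|<\kappa r$, let $t$ minimise

$$|y-\Gamma(t)|+\kappa\sum_it_i$$

over $S$. Comparison with the origin gives $\sum t_i\le|y|/\kappa<r$, so each $t_i$ can be increased within $S$.

If $\Gamma(t)\ne y$, let $\lambda$ be the unit vector along $y-\Gamma(t)$ and choose $i$ with $\lambda\cdot Lz_i\ge3\kappa$. The derivative of the minimised function in $t_i$ is then $\kappa-\lambda\cdot\partial_i\Gamma(t)\le-\kappa<0$, contrary to minimality. Hence $\Gamma(t)=y$ and (b) holds. For such constraints, the proof of Theorems 3.1 and 3.2 thus uses no existence principle beyond compactness in Euclidean space.
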